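# Sharp Dimension-Free Error Bounds for Dimension-Reduced Infinite-Dimensional Geometric Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric MCMC for Bayesian inverse problems becomes affordable when the Gauss-Newton Hessian is truncated to its $r$ leading eigenpairs. Lan bounded the resulting change in a single proposal in terms of the first discarded eigenvalue $\lambda_{r+1}$. Those bounds grow with the discretization dimension and leave out the accept/reject step.

We bound the total variation distance between the Metropolis-adjusted reduced and full chains, uniformly in the dimension and in the number of iterations. For manifold MALA, only moment conditions are needed. For manifold HMC, the bound holds for short trajectories under Lipschitz conditions and a Poincaré inequality for the posterior. The rates are optimal: for centred linear problems the error has exact order $(\sum_{i>r}\lambda_i^2)^{1/2}$. For forward maps with polynomially growing derivative, discarding eigenvalues up to $\varrho$ changes the law of manifold MALA by $O(\sqrt\varrho)$ at all times, and the exponent $1/2$ cannot be improved.

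## 1. Introduction

Posteriors of PDE-constrained inverse problems live on function spaces, so samplers for them should be insensitive to mesh refinement. The preconditioned Crank-Nicolson method (pCN) [2] is designed for this purpose. So are the geometric methods $\infty$-mMALA and $\infty$-mHMC [3] and the likelihood-informed method DILI [4]. Lan [1] lowered the cost of the geometric methods by retaining $r$ eigenpairs of the local Gauss-Newton Hessian, which gives DR-$\infty$-mMALA and DR-$\infty$-mHMC.

The error theorem of [1, Section 4.2] compares a reduced proposal $\hat v'$ with a full proposal $v'$ made from the same whitened state $v$ and noise $\xi$. When the whole gradient is kept, it gives
$$|\hat v'-v'|\lesssim\lambda_{r+1}\big(|v|+|\nabla\Phi(v)|+|\xi|\big).$$
It has companion bounds for DILI and HMC. Here $|v|$ and $|\xi|$ have order $\sqrt N$ in dimension $N$, and they are almost surely infinite on function space. If the gradient is also truncated, the bound does not tend to zero. The theorem also does not compare the Markov chains themselves.

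Later work addresses neighbouring questions. The papers [5, 6] bound the change in the posterior when the model is reduced, and [7] bounds the error of reduced surrogates used in geometric MCMC. Rudolf and Sprungk [9] transfer the spectral gap of pCN [8] to a fixed Hessian preconditioner, for targets restricted to a ball. General perturbation theory [10–12], surveyed in [13], does give bounds that are uniform in time. It assumes geometric convergence and multiplies the one-step error by a mixing time. We know of no dimension-free comparison of the reduced and full chains of [1].

This paper makes three contributions. They are expressed through a quantity $\Delta_r$ formed from the discarded eigenpairs.

1. The laws of DR-$\infty$-mMALA and $\infty$-mMALA differ by $O(\delta)$ at all times when $\Delta_r\le\delta$, or when its moments have that order (Theorem 4.1). No convexity, second derivative, spectral gap or eigenvalue separation is assumed. The theorem covers the truncated gradient and the comparison with DILI.
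2. The same rate holds for DR-$\infty$-mHMC under stronger assumptions, although its vector field may be discontinuous (Theorem 4.5).
3. Both rates are attained (Theorem 5.1). Under eigenvalue thresholding, the optimal dimension-free rate for manifold MALA is $\sqrt{\lambda_{r+1}}$.

Several ideas come from earlier work. Time-uniform comparison is known for walks whose quadratic forms agree up to a uniform relative error [14]. Distinct Gaussian proposals have an unbounded log-likelihood ratio, so that hypothesis is not available here. We use entropy dissipation, which [15] applies to compare diffusions, through an inequality of the kind in [16]. The weak Poincaré comparison with pCN follows [17]. The velocity shift in the HMC proof comes from the couplings of [18–20].

Section 2 reviews the setting and the algorithms. Section 3 describes the reduction. Section 4 states the error bounds, Section 5 treats two examples, and Section 6 discusses what remains open. Proofs are in the appendix.

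## 2. Review of Background

### 2.1 Bayesian Inverse Problems

Let $\mu_0$ be a centred Gaussian measure with full support on a separable Banach space $(\mathbb X,\|\cdot\|)$ of finite or infinite dimension. Let $(\mathbb H,\langle\cdot,\cdot\rangle,|\cdot|)$ be its Cameron-Martin space. Using the inner product of $\mathbb H$ amounts to whitening, so we write $\mu_0=\mathcal N(0,\mathcal I)$. We scale the norm so that $\int\|v\|^2d\mu_0\le1$. Then $\mathbb X^*\subset\mathbb H\subset\mathbb X$ and $\|x\|\le|x|\le\|x\|_{\mathbb X^*}$.

The forward map $\mathcal G:\mathbb X\to\mathbb Y$ is continuously Fréchet differentiable. The data space $\mathbb Y$ is a separable Hilbert space whose norm absorbs the noise covariance. The posterior is
$$\mu(dv)=Z^{-1}e^{-\Phi(v)}\mu_0(dv),\qquad\Phi(v)=\tfrac12|\mathcal G(v)-y|^2 .$$
Put $J(v)=D\mathcal G(v)$. The Gauss-Newton Hessian $\mathcal H=J^*J$ acts on $\mathbb H$, and $\operatorname{tr}\mathcal H(v)=\int|J(v)w|^2\mu_0(dw)\le\|J(v)\|^2$.

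Besides the Cameron-Martin and Feldman-Hájek theorems, we use two standard facts [22, 23].

- **Fernique's theorem.** There is a universal $c_0>0$ with $\int e^{c_0\|v\|^2}d\mu_0\le2$.
- **Hypercontractivity.** If $X$ is an $L^2$ limit of polynomials of degree at most two in Gaussian variables, then $\|X\|_q\le(q-1)\|X\|_2$ for $q\ge2$.

### 2.2 Infinite-Dimensional Geometric MCMC

Define
$$\mathcal K=(\mathcal I+\mathcal H)^{-1},\qquad g(v)=\mathcal K(\mathcal Hv-\nabla\Phi)=J^*(\mathcal I+JJ^*)^{-1}\big(Jv-\mathcal G(v)+y\big)\in\mathbb X^*.$$
For $h\in(0,4]$ put $\rho=(1-h/4)/(1+h/4)$ and $\rho_2=\sqrt{1-\rho^2}$, so that $\rho_2^2\ge h/4$.

**$\infty$-mMALA.** The proposal $Q$ is
$$v'=\rho v+\rho_2w,\qquad w\sim\mathcal N\big(\tfrac{\sqrt h}2g(v),\mathcal K(v)\big).\tag{1}$$
The choice $g=0$, $\mathcal K=\mathcal I$ gives the pCN proposal $Q_0$, for which $\nu_0=\mu_0(dv)Q_0(v,dv')$ is symmetric. Let $P$ be the Metropolis-Hastings kernel of $Q$, and let $q=dQ/dQ_0$. By [21], $\mu(dv)P(v,dv')$ is the sum of a measure on the diagonal and the symmetric measure of accepted moves
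$$M=Z^{-1}\min\big\{e^{-\Phi(v)}q(v,v'),\ e^{-\Phi(v')}q(v',v)\big\}\,\nu_0 .\tag{2}$$

**$\infty$-mHMC.** Draw $w\sim\mathcal N(0,\mathcal K(v))=k(v,w)\mu_0(dw)$ and take $I$ leapfrog steps from $z=(v,w)$. Each step consists of a half-kick $w\mapsto w+\frac\varepsilon2g(v)$, a rotation of $(v,w)$ by the angle $\varepsilon$, and a second half-kick. Put $T=I\varepsilon$.

Let $z^l$ be the state just before the $l$-th half-kick, and let $z^{2I+1}=(v_I,w_I)$ be the final state. The point $v_I$ is accepted with probability $1\wedge e^{-\Theta}$, where
$$\Theta=U(z^{2I+1})-U(z)+\sum_{l=1}^{2I}\chi(z^l),\qquad U=\Phi-\log k,\qquad\chi=\tfrac\varepsilon2\langle g(v),w\rangle+\tfrac{\varepsilon^2}8|g(v)|^2 .\tag{3}$$
Both algorithms, and their reduced versions below, are $\mu$-reversible [1, 3].

## 3. Dimension Reduction

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $\mathcal H(v)$, with orthonormal eigenvectors $e_i\in\mathbb X^*$. Put $x_i=\langle e_i,v\rangle$ and $\phi_i=\langle e_i,\nabla\Phi(v)\rangle$. Then $g=\sum_ig_ie_i$ with $g_i=(\lambda_ix_i-\phi_i)/(1+\lambda_i)$.

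The reduced algorithms of [1] replace $(\mathcal K,g)$ by
$$\hat{\mathcal K}=\mathcal I-\sum_{i\le r}\frac{\lambda_i}{1+\lambda_i}\,e_i\otimes e_i,\qquad\hat g=\sum_{i\le r}g_ie_i-\gamma_\perp\sum_{i>r}\phi_ie_i .$$
The parameter $\gamma_\perp\in\{0,1\}$ says whether the gradient is kept on the complement. The rank $r=r(v)$ and the eigenvectors may be any measurable selections. We set $\lambda_{r+1}=0$ if nothing is discarded. A hat always marks the reduced algorithm.

We measure what is discarded, and the size of the problem, by
$$\Delta_r(v)^2=\sum_{i>r}\Big[\frac{\lambda_i^2}{1+\lambda_i}+(2+\lambda_i)\langle e_i,g-\hat g\rangle^2\Big],$$
$$S(v)=1+\Phi(v)+\operatorname{tr}\mathcal H(v)+|J(v)v|^2+|\nabla\Phi(v)|^2 .$$
For equivalent Gaussian measures, put $\mathsf j(\mathcal N,\mathcal N')^2=2\,\mathrm{KL}(\mathcal N\|\mathcal N')+2\,\mathrm{KL}(\mathcal N'\|\mathcal N)$. For two proposals, $\mathsf j$ is a function of the current state.

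**Lemma 3.1.** *For both values of $\gamma_\perp$ and at every state,*
$$\mathsf j(Q,\hat Q)\le\Delta_r,\qquad\max\{\mathsf j(Q,Q_0)^2,\ \mathsf j(\hat Q,Q_0)^2\}\le4S,\qquad\Delta_r^2\le8\lambda_{r+1}S .$$

*Proof.* See Appendix A.

In particular, for every tolerance $\delta>0$ the rank
$$r(v)=\min\{r:\Delta_r(v)\le\delta\}\tag{4}$$
is finite.

## 4. Dimension Reduced Algorithms

Put $\mathsf L=(\mathcal I+P)/2$ and $\hat{\mathsf L}=(\mathcal I+\hat P)/2$. For an initial law $\pi$, define
$$\mathsf D_n(\pi)=\big\|\pi P^n\mathsf L^2-\pi\hat P^n\hat{\mathsf L}^2\big\|_{\rm TV},\qquad\mathsf D(\pi)=\sup_{n\ge0}\mathsf D_n(\pi),$$
where $\|\cdot\|_{\rm TV}$ is the supremum over measurable sets.

Thus each unmodified chain is read at step $n$, $n+1$ or $n+2$, with probabilities $\frac14,\frac12,\frac14$. This removes nearly periodic behaviour. By convexity, $\mathsf D(\pi)$ also bounds the distance between the two lazy chains at every time $n\ge2$.

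### 4.1 Dimension-Reduced $\infty$-mMALA

**Theorem 4.1.** *Let $a\ge1$ and suppose that $\|\Delta_r\|_{L^q(\mu)}\le\delta q^{a-1}$ for all $q\ge1$. Let $\pi\le B\mu$ and $p\ge4a+2$.*

*(i) For both values of $\gamma_\perp$, the kernels of $\infty$-mMALA and DR-$\infty$-mMALA satisfy*
$$\mathsf D(\pi)\le C_a\,\delta\,\log(eB)\,\Lambda^a,\qquad\Lambda=p\Big(\frac B{Zh}\Big)^{1/p}\|S\|_{L^p(\mu_0)},$$
*where $C_a$ depends only on $a$.*

*(ii) The same holds for any two proposals $Q,\hat Q$ of the form (1) whose Gaussian laws for $w$ are equivalent to $\mu_0$. In that case replace $\Delta_r$ by $\mathsf j(Q,\hat Q)$, and $S$ by $1+\Phi+\mathsf j(Q,Q_0)^2+\mathsf j(\hat Q,Q_0)^2$.*

*Proof.* See Appendix B.

Under the rule (4) we may take $a=1$. The error is then $O(\delta)$ as soon as $S\in L^6(\mu_0)$. The next result treats the eigenvalue threshold suggested in [1].

**Corollary 4.2.** *Suppose that $\|S\|_{L^q(\mu_0)}\le Aq^\kappa$ for all $q\ge1$, and that $\lambda_{r+1}\le\varrho$ at every state. There is $C$, depending only on $\kappa$, such that for $\pi\le B\mu$,*
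$$\mathsf D(\pi)\le C\sqrt\varrho\,\big(A+\log(4B/h)\big)^C .$$
*For chains started from the prior, $\mathsf D(\mu_0)\le C\sqrt\varrho\,(A+\log(4/h))^C$.*

*Proof.* See Appendix C.

The moment condition holds whenever $\|J(v)\|$ grows polynomially. At noise level $\sigma\le1$ we then have $A=O(\sigma^{-4})$. The constant is therefore polynomial in $1/\sigma$, however slowly the chains mix.

**Remark 4.3.** In the comparison made in [1], DILI replaces $D_r=\operatorname{diag}((1+\lambda_i)^{-1})_{i\le r}$ by a positive definite matrix $K_r$. Part (ii) applies to DILI and DR-$\infty$-mMALA with
$$\mathsf j^2=\operatorname{tr}\big(K_r^{-1}D_r+D_r^{-1}K_r\big)-2r+\tfrac h4\,c^{\mathsf T}(K_r^{-1}+D_r^{-1})c,\qquad c=(K_r-D_r)(x_i+\phi_i)_{i\le r}.$$
It also applies to the adaptive Langevin algorithm of [1] once adaptation has stopped.

### 4.2 Dimension-Reduced $\infty$-mHMC

The HMC proposal is not Gaussian. Moreover $\hat g$ can jump where the rank changes or eigenvalues cross. We therefore assume regularity of the full model only.

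**Assumption 4.4.** *There is $L$ such that $|\mathcal G(0)-y|\le L$ and $\|J(v)\|\le L$ for all $v$. The maps $J:\mathbb X\to\mathcal L(\mathbb X,\mathbb Y)$ and $g:\mathbb X\to\mathbb X^*$ are $L$-Lipschitz.*

Write $|\nabla F|(v)=\limsup_{|x|\to0}|F(v+x)-F(v)|/|x|$. We say that $\mu$ satisfies a Poincaré inequality if
$$\operatorname{Var}_\mu F\le C_{\rm P}\int|\nabla F|^2d\mu\tag{5}$$
for all bounded $F$ that are Lipschitz on bounded subsets of $\mathbb X$.

**Theorem 4.5.** *Under Assumption 4.4 there is $T_0=T_0(L)>0$ with the following property. Let $T\le T_0$, let $\Delta_r\le\delta$ at every state, and let $\pi=f\mu$ with $f$ bounded and Lipschitz. For both values of $\gamma_\perp$, the kernels of $\infty$-mHMC and DR-$\infty$-mHMC satisfy*
$$\mathsf D_n(\pi)\le C\delta\sqrt{n+1}.$$
*If (5) holds, then*
$$\mathsf D(\pi)\le C\delta .$$
*The constant depends only on $L$, $T$, $I$, $\|f\|_\infty$ and $\operatorname{Lip}f$, and in the second bound also on $C_{\rm P}$.*

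*Proof.* See Appendix D.

**Remark 4.6.** Let $\mathcal G$ be a bounded linear map plus a map with bounded support and bounded Lipschitz derivative. Then $Jv-\mathcal G(v)$ is bounded and Lipschitz, so Assumption 4.4 holds. The posterior is a bounded perturbation of a Gaussian with covariance at most $\mathcal I$, so (5) holds as well. Such a posterior may have many modes.

## 5. Examples

### 5.1 Linear Inverse Problem

**Theorem 5.1.** *Let $\mathcal G\ne0$ be linear, let $y=0$, and fix $r\ge1$. Put*
$$\tau_r=\Big(\sum_{i>r}\lambda_i^2\Big)^{1/2},\qquad\pi=\big(1+\sin(\sqrt{1+\lambda_1}\,x_1)\big)\mu .$$
*For the Langevin algorithms and both values of $\gamma_\perp$,*
$$c\,(1\wedge\tau_r)\le\mathsf D(\pi)\le C\tau_r .$$
*Here $c>0$ depends only on $h$, and $C$ only on $h$ and $\operatorname{tr}\mathcal H$. The same holds for the Hamiltonian algorithms with $\gamma_\perp=0$ and $T\le\pi/2$, with $T$ in place of $h$.*

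*Proof.* See Appendix E.

If $\lambda_i=i^{-\beta}$ with $\beta>1$, the error has order $r^{1/2-\beta}$. So no bound $O(\lambda_{r+1})$ holds on function space.

Next take $\lambda_1=1$ and $\lambda_2=\dots=\lambda_{k+1}=\varrho=1/k$, with $r=1$. Since $\operatorname{tr}\mathcal H=2$, Corollary 4.2 applies with $A$, $\kappa$ and $B$ independent of $k$. Here $\tau_1=\sqrt\varrho$, so the exponent $1/2$ in that corollary is optimal.

### 5.2 Elliptic Inverse Problem

Consider $-\nabla\cdot(e^v\nabla u)=f_0$ on $\Omega=[0,1]^2$, with zero Neumann data and $\int_{\partial\Omega}u=0$, as in [1]. Here $f_0\in L^2(\Omega)$ has mean zero, and the Gaussian prior has continuous paths. Let $\mathcal G(v)=\mathcal Ou$, where $\mathcal O:H^1(\Omega)\to\mathbb Y$ is bounded and linear. Local averages and observation of the whole field are both allowed.

The Lax-Milgram lemma, applied to the equation and to its linearization, gives
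$$|\mathcal G(v)|\le Ce^{\|v\|_\infty},\qquad|J(v)x|\le Ce^{3\|v\|_\infty}\|x\|_\infty .$$
Hence $S\le Ce^{8\|v\|_\infty}$, which lies in $L^6(\mu_0)$ by Fernique's theorem. Under the rule (4), Theorem 4.1 gives $\mathsf D(\pi)=O(\delta)$ for every $\pi\le B\mu$ and every $h\in(0,4]$. The constant is uniform over conforming Galerkin discretizations of the PDE.

## 6. Conclusion and Discussion

The truncation error of a single proposal does not accumulate along these chains, and it can be bounded independently of the mesh. Its size depends on the whole discarded spectrum through $\Delta_r$. This suggests (4) as a rule for choosing the rank.

The results have limits. They compare laws averaged over three consecutive steps, and they do not cover point-mass starts, the adaptation phase or asymptotic variances. Theorem 4.5 assumes more than the proposal bound in [1], and it does not cover the elliptic example. We do not know whether a linear, time-uniform bound holds for HMC under moment conditions alone.

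# Appendix: Proofs

## A. Proof of Lemma 3.1

Let $\mathcal N$ and $\mathcal N'$ be equivalent Gaussian measures. By the Feldman-Hájek theorem there are coordinates that are independent $\mathcal N(0,1)$ under $\mathcal N$ and independent $\mathcal N(m_i,\sigma_i)$ under $\mathcal N'$. In these coordinates,
$$\mathsf j^2=\sum_i\big[(\sigma_i-1)^2/\sigma_i+m_i^2(1+1/\sigma_i)\big].$$
Hence $\mathsf j(Q,\hat Q)^2$ is the sum defining $\Delta_r^2$, with an extra factor $h/4\le1$ on the second term. This proves the first claim.

The singular value decomposition of $J$ gives
$$\sum_i\lambda_ix_i^2\le|Jv|^2,\qquad\sum_i\phi_i^2/\lambda_i\le2\Phi,\qquad\sum_i\phi_i^2=|\nabla\Phi|^2 .$$
We also have
$$(2+\lambda_i)g_i^2\le2\,(1\wedge2\lambda_i)\,(\lambda_ix_i^2+\phi_i^2/\lambda_i).\tag{6}$$
Both $\mathsf j(Q,Q_0)^2$ and $\mathsf j(\hat Q,Q_0)^2$ are at most $\operatorname{tr}\mathcal H+\sum_i(2+\lambda_i)g_i^2+2|\nabla\Phi|^2$, which is at most $4S$.

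If $\gamma_\perp=0$, then $\langle e_i,g-\hat g\rangle=g_i$ for $i>r$, and the third claim follows from (6). If $\gamma_\perp=1$, then $\langle e_i,g-\hat g\rangle=\lambda_i(x_i+\phi_i)/(1+\lambda_i)$. In that case $(2+\lambda_i)\langle e_i,g-\hat g\rangle^2\le4\lambda_i(\lambda_ix_i^2+\phi_i^2)$, and the claim follows again. ∎

We record one more consequence of these coordinates. Under $\mathcal N$, the quadratic function $\ell=\log(d\mathcal N'/d\mathcal N)$ has mean at most $\mathsf j^2/2$ in absolute value. Since $1/\sigma_i\le2+\mathsf j^2$, its variance satisfies
$$\sum_i\big[\tfrac12(1-1/\sigma_i)^2+m_i^2/\sigma_i^2\big]\le(2+\mathsf j^2)\,\mathsf j^2 .$$
Hypercontractivity then gives
$$\|\ell\|_{L^q(\mathcal N)}\le\sqrt2\,q\,(\mathsf j+\mathsf j^2),\qquad q\ge1.\tag{7}$$

## B. Proof of Theorem 4.1

We first compare two chains whose accepted moves have an unbounded log-ratio. The comparison needs only a logarithmic rate of convergence, which we then derive from the moments of $S$.

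**Lemma B.1.** *Let $P,\hat P$ be $\mu$-reversible Metropolis-Hastings kernels with measures of accepted moves $M$ and $\hat M=e^WM$. Put $\bar W=1\wedge|W|$. Let $\pi\le B\mu$, $b=\log(eB)$, $\Lambda\ge b$ and $a\ge1$. Suppose that for all $s\ge1$ and $n\ge0$,*
$$(M+\hat M)(\bar W>\delta s^a)\le8e^{-s},\tag{8}$$
$$\max\big\{\|\pi P^n-\mu\|_{\rm TV},\ \|\pi\hat P^n-\mu\|_{\rm TV}\big\}\le\big(\Lambda/\log(n+2)\big)^{2a+1}.\tag{9}$$
*Then $\mathsf D(\pi)\le C_a\delta b\Lambda^a$.*

*Proof.* Constants depend only on $a$. We may assume $\delta b\Lambda^a\le4^{-a}$, so that $s_*:=\delta^{-1/a}\ge4\Lambda$. If $n>e^{s_*/2}$, then (9) gives $\mathsf D_n\le2(2\Lambda/s_*)^a\le C\delta\Lambda^a$. So fix $n\le e^{s_*/2}$.

Write $\partial F(v,v')=F(v')-F(v)$, and let $(\cdot,\cdot)$ be the inner product of $L^2(\mu)$. Then
$$(F,(P-\hat P)F')=\tfrac12\int\partial F\,\partial F'\,d(\hat M-M).\tag{10}$$
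Put $s_k=4\log(B(k+2))$. By (8) and the Cauchy-Schwarz inequality,
$$\int_{\bar W>\delta s_k^a}\bar W^i\,d(M+\hat M)\le C\delta^ie^{-s_k/2}=\frac{C\delta^i}{B^2(k+2)^2},\qquad i=1,2.\tag{11}$$

*Step 1: weighted entropy dissipation.* Let $f=d\pi/d\mu$, $u_k=P^kf$, $f_k=(u_k+u_{k+1})/2$ and $H_k=\int u_k\log u_k\,d\mu$. On $[0,B]$ we have $u\log u-u+1\le(u-1)_+\log B+(1-u)_+$. Hence $H_k\le b\|\pi P^k-\mu\|_{\rm TV}$. If $s_k\ge8\Lambda$, then $\log(k+2)\ge s_k/8$. So (9) gives
$$H_k\le b\,\big(1\wedge(8\Lambda/s_k)^{2a+1}\big).\tag{12}$$

Let $\mathbf P=\mu(dv)P(v,dv')$. The relative entropy of $u_k(v)\mathbf P$ with respect to $u_{k+1}(v')\mathbf P$ equals $H_k-H_{k+1}$. It dominates the squared Hellinger distance $\int(\sqrt{u_k(v)}-\sqrt{u_{k+1}(v')})^2d\mathbf P$. The triangle inequality in $\mathbb R^2$ gives
$$2(\partial\sqrt{f_k})^2\le\big(\sqrt{u_k(v)}-\sqrt{u_{k+1}(v')}\big)^2+\big(\sqrt{u_{k+1}(v)}-\sqrt{u_k(v')}\big)^2 .$$
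Since $\mathbf P$ is symmetric,
$$\int(\partial\sqrt{f_k})^2dM\le H_k-H_{k+1}.\tag{13}$$

Define $\mathcal F=\sum_{k<n}\int\bar W^2(\partial\sqrt{f_k})^2dM$, and split the $k$-th integral at $\bar W=\delta s_k^a$. Above this level use (11) and $(\partial\sqrt{f_k})^2\le B$. Below it use (13) and sum by parts, with $s_{-1}=0$. By (12),
$$\mathcal F\le C\delta^2+\delta^2\sum_{k\ge0}(s_k^{2a}-s_{k-1}^{2a})H_k\le C\delta^2+\delta^2b\int_0^\infty2as^{2a-1}\big(1\wedge(8\Lambda/s)^{2a+1}\big)ds\le C\delta^2b\Lambda^{2a}.\tag{14}$$

*Step 2: the test function.* Fix a measurable $\varphi$ with values in $[0,1]$. Put
$$\varphi_j=\hat P^j\varphi,\qquad\psi_j=\varphi_j^2+\varphi_{j+1}^2,\qquad d_j(v,v')=|\varphi_j(v')-\varphi_{j+1}(v)| .$$
Then
$$|\partial(\varphi_j+\varphi_{j+1})|\le d_j(v,v')+d_j(v',v),\qquad|\partial\psi_j|\le2d_j(v,v')+2d_j(v',v).\tag{15}$$
In the sums below, $0\le k<n$ and $j=n-1-k$. Define
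$$\Sigma=\sum_k\int|\partial f_k|\,d_j\,d|M-\hat M|,\qquad V=\sum_k\int f_k(v)\,d_j^2\,d\hat M .$$
By Jensen's inequality,
$$\int d_j^2\,\hat P(v,dv')=\hat P\varphi_j^2-\varphi_{j+1}^2\le\hat P\psi_j-\psi_{j+1}.$$
Since $Pf_k=f_{k+1}$, it follows that
$$V\le\sum_k\big[(f_{k+1},\psi_j)-(f_k,\psi_{j+1})\big]+\sum_k\big((\hat P-P)f_k,\psi_j\big)\le2+2\Sigma .\tag{16}$$
The first sum telescopes, and the second is bounded by (10) and (15).

We now bound $\Sigma$. Letting $s\uparrow s_*$ in (8) shows that the set $\{|W|\ge1\}$ contributes at most $8nBe^{-s_*}\le8e^{-s_*/4}\le C\delta$. On its complement, $|M-\hat M|\le2\bar WM$ and $M\le e\hat M$. We also have
$$|\partial f_k|\le(\partial\sqrt{f_k})^2+2\sqrt{f_k(v)}\,|\partial\sqrt{f_k}| .$$
The Cauchy-Schwarz inequality, (13) and $H_0\le b$ give
$$\Sigma\le C\delta+2\sqrt{b\mathcal F}+4\sqrt{e\mathcal FV}.$$
Insert (16) and absorb $\Sigma/2$ into the left side. By (14),
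$$\Sigma\le C\big(\delta+\sqrt{b\mathcal F}+\mathcal F\big)\le C\delta b\Lambda^a .$$

*Step 3: conclusion.* We have
$$\mathsf L^2P^n-\hat{\mathsf L}^2\hat P^n=\hat{\mathsf L}(P^n-\hat P^n)\mathsf L+(\mathsf L-\hat{\mathsf L})P^n\mathsf L+\hat{\mathsf L}\hat P^n(\mathsf L-\hat{\mathsf L}).$$
Apply this to $f$ and pair with $\varphi$. The first term becomes $\sum_k(\hat{\mathsf L}\varphi_j,(P-\hat P)f_k)$. By (10) and (15), its absolute value is at most $\Sigma/2$.

Each of the other two terms has the form $\frac12(F',(P-\hat P)F)$, where $0\le F'\le1$ and $F\le B$ is a probability density. Since $|M-\hat M|\le\bar W(M+\hat M)$, (10) and (11) bound it by
$$\int F(v)\,\bar W\,d(M+\hat M)\le2\delta s_0^a+C\delta\le C\delta\Lambda^a .$$
Taking the supremum over $\varphi$ proves the lemma. ∎

*Proof of Theorem 4.1.* We use only that $\mathsf j(Q,\hat Q)\le\Delta_r$, that $1+\Phi\le S$, and that both proposals have $\mathsf j(\cdot,Q_0)^2\le4S$. So (i) and (ii) are proved together.

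*Verification of (8).* Let $\ell=\log(d\hat Q/dQ)$. By (2),
$$|W(v,v')|\le\max\{|\ell(v,v')|,\ |\ell(v',v)|\}.$$
Take $s\ge1$ with $21\delta s^a<1$. Markov's inequality gives $\mu(\Delta_r>e\delta s^{a-1})\le e^{-s}$. At the remaining states, (7) bounds the $L^s$ norm of $\ell$ under either proposal by $2\sqrt2\,e\delta s^a$.

Hence $\{|\ell|>21\delta s^a\}$ has probability at most $2e^{-s}$ under each of $\mu(dv)Q(v,dv')$ and $\mu(dv)\hat Q(v,dv')$. The measure $M$ is dominated by the first law and by its transpose. The same holds for $\hat M$ and the second law. This proves (8) with $21\delta$ in place of $\delta$, since (8) is trivial when $21\delta s^a\ge1$.

*Verification of (9).* Write (2) as $M=Z^{-1}e^{-E}\nu_0$, and note that $Z\le1$. By the symmetry of $\nu_0$ and (7),
$$\|E_+\|_{L^p(\nu_0)}\le2\|\Phi\|_{L^p(\mu_0)}+2\|\log q\|_{L^p(\nu_0)}\le19p\|S\|_{L^p(\mu_0)} .$$
Let $0\le F\le1$. The operator $Q_0$ has norm $\rho$ on centred functions in $L^2(\mu_0)$. Therefore
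$$\int(F(v')-PF(v))^2d\nu_0\ge\|F\|_{L^2(\mu_0)}^2-\|Q_0F\|_{L^2(\mu_0)}^2\ge\rho_2^2\operatorname{Var}_{\mu_0}F\ge\tfrac{Zh}4\operatorname{Var}_\mu F .$$
On $\{E\le t\}$ we have $\nu_0\le e^tM$. So the left side is at most
$$e^t\big(\operatorname{Var}_\mu F-\operatorname{Var}_\mu PF\big)+\nu_0(E>t).$$
Apply this to $F,PF,\dots,P^nF$ and average. The variances decrease, so
$$\tfrac{Zh}4\operatorname{Var}_\mu(P^nF)\le\frac{e^t}{n+1}+\big(\|E_+\|_{L^p(\nu_0)}/t\big)^p .$$
Take $t=\frac12\log(n+2)$. The first term is then at most $2e^{-t}\le2(p/t)^p$. Since $|\pi P^nF-\mu F|^2\le B\operatorname{Var}_\mu(P^nF)$, we obtain
$$\|\pi P^n-\mu\|_{\rm TV}\le\big(60\Lambda/\log(n+2)\big)^{p/2}.$$
The same argument applies to $\hat P$. Total variation is at most one, so the exponent may be lowered to $2a+1$. Finally, $60\Lambda\ge pB^{1/p}\ge\log(eB)$. Lemma B.1 applies with $21\delta$ and $60\Lambda$. ∎

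## C. Proof of Corollary 4.2

Put $A_1=A+\log(4B/h)\ge1$. Jensen's inequality gives $\log(1/Z)\le A$. Hence
$$\|S\|_{L^q(\mu)}\le Z^{-1/(qA_1)}\|S\|_{L^{qA_1}(\mu_0)}\le eA_1^{1+\kappa}q^\kappa .$$
By Lemma 3.1, Theorem 4.1 applies with $a=1+\kappa/2$ and $\delta=(8e\varrho A_1^{1+\kappa})^{1/2}$. The choice $p=(4a+2)A_1$ gives $\Lambda\le CA_1^{2+\kappa}$. This proves the first bound.

For the second bound, write $\mu_0=\sum_{j\ge1}p_j\pi_j$, where $\pi_j$ is $\mu_0$ conditioned on $j-1\le\Phi<j$. Then $\pi_j\le(e^j/p_j)\mu$. Since $\mathsf D$ is convex,
$$\mathsf D(\mu_0)\le C\sqrt\varrho\,\sum_jp_j\big(A+\log(4/h)+j+\log(1/p_j)\big)^C .$$
We have $\sum_jp_jj^C\le\int S^Cd\mu_0\le C'A^C$. Separating the cases $p_j\ge e^{-j}$ and $p_j<e^{-j}$ gives $p_j\log^C(1/p_j)\le p_jj^C+C'e^{-j/2}$. The claim follows. ∎

## D. Proof of Theorem 4.5

By linearity we may rescale $f$ so that $0\le f\le1$ and $\operatorname{Lip}f\le1$. We may also assume that $\delta$ is small. Take $T_0\le1$ with $LT_0^2\le1/5$. It is reduced further in Step 4.

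Put $\Gamma=\mu_0\otimes\mu_0$ and $m=k\,(1\wedge e^{-\Theta})$, so that
$$PF(v)=F(v)+\int m(v,w)\big(F(v_I)-F(v)\big)\mu_0(dw).$$
Define
$$\alpha(v)=\int m\,\mu_0(dw),\qquad\mathsf e_F(v)=\int m\,(F(v_I)-F(v))^2\mu_0(dw),\qquad\mathcal E(F)=\tfrac12\mu(\mathsf e_F).$$
Thus $\alpha$ is the acceptance rate and $\mathcal E$ is the Dirichlet form of $P$.

We have $\log k=\frac12\log\det(\mathcal I+\mathcal H)-\frac12|Jw|^2$. Assumption 4.4 gives $m,\hat m\le e^{L^2/2}$, and $\mu\le C\mu_0$ by Jensen's inequality. The map $\mathcal H$ is $2L^2$-Lipschitz in trace norm, so the log-determinant is Lipschitz. Each $z^l$ is a Lipschitz function of $z$. Consequently $U$, $\chi$ and $\log m$ have local Lipschitz constants at most
$$Y=C(1+\|v\|+\|w\|)^2 .$$

The leapfrog positions satisfy
$$v_j=\cos(j\varepsilon)v+\sin(j\varepsilon)w+\varepsilon\sum_{i<j}\beta_i\sin((j-i)\varepsilon)\,g(v_i),\tag{17}$$
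where $\beta_0=\frac12$ and $\beta_i=1$ for $i\ge1$.

*Step 1: regularity of the full chain.* For $0<\eta\le1$ put
$$\omega F(v)=\sup_{x\in\mathbb H,\ 0<|x|\le\eta}\frac{|F(v+x)-F(v)|}{|x|}.$$
Let $v_j^x$ be the trajectory from $z^x=(v+x,\ w-x\cot T)$. The first two terms of (17) change by $x\sin(T-j\varepsilon)/\sin T$. Since $LT^2\le1/5$, we get $\max_j|v_j^x-v_j|\le\frac54|x|$, and then $|v_I^x-v_I|\le\frac14|x|$.

By the Cameron-Martin formula,
$$PF(v+x)=F(v+x)+\int m^x\big(F(v_I^x)-F(v+x)\big)\mu_0(dw),$$
where $m^x=m(z^x)\exp(\langle x,w\rangle\cot T-\frac12|x|^2\cot^2T)$. Subtracting $PF(v)$ gives
$$\begin{aligned}PF(v+x)-PF(v)={}&(1-\alpha)\big(F(v+x)-F(v)\big)+\int m\,\big(F(v_I^x)-F(v_I)\big)d\mu_0\\&+\int(m^x-m)\big(F(v_I^x)-F(v+x)\big)d\mu_0 .\end{aligned}$$
We have $|m^x-m|\le|x|\,mY_xe^{\eta Y_x}$ with $Y_x=CY+C|\langle x,w\rangle|/|x|$. By Fernique's theorem there is $\eta_0>0$ such that, for $\eta\le\eta_0$ and all $x$,
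$$\int mY_x^2e^{2\eta Y_x}\mu_0(dw)\le R(v):=Ce^{c_0\|v\|^2/8}.$$
Note that $\|R\|_{L^8(\mu)}\le C$.

Let $0\le F\le1$ be continuous. Where $\eta Y_x\le1/8$, we have $\eta Y_xe^{\eta Y_x}\le1/4$, and we use
$$|F(v_I^x)-F(v+x)|\le|F(v_I)-F(v)|+\eta\,\omega F(v_I)+\eta\,\omega F(v).$$
Elsewhere we bound the left side by $1\le8\eta Y_x$. The Cauchy-Schwarz inequality in $w$ then gives
$$\omega PF\le N\omega F+\sqrt{R\,\mathsf e_F}+8\eta R,\qquad N\psi:=(1-\tfrac34\alpha)\psi+\tfrac12\int m\,\psi(v_I)\,d\mu_0 .\tag{18}$$
The operator $N$ preserves positivity and is symmetric in $L^2(\mu)$, and $N1=1-\alpha/4$. So it is a contraction on every $L^q(\mu)$. Integrating (18) gives
$$\mu(\omega PF)+\tfrac14\mu(\alpha\,\omega F)\le\mu(\omega F)+C\sqrt{\mathcal E(F)}+C\eta .\tag{19}$$

*Step 2: the error of one transition.* Take $\eta=2\delta$. From $\Delta_r\le\delta\le1$ we get $|\hat g-g|\le\delta$ and $\sum_{i>r}\lambda_i^2\le3\delta^2$. Start both trajectories at $z$. By (17) and the velocity updates, $|\hat v_I-v_I|\le\eta$ and $|\hat z^l-z^l|\le C\delta$.

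Define
$$\ell=\log(\hat k/k)=\tfrac12\sum_{i>r}\big[\lambda_i\langle e_i,w\rangle^2-\log(1+\lambda_i)\big],\qquad\zeta=\langle\hat g(v)-g(v),w\rangle .$$
For fixed $v$, both have degree at most two in $w$ and $L^2(\mu_0)$ norm at most $C\delta$. By hypercontractivity, $X=c(|\ell|+|\zeta|)/\delta$ satisfies $\int e^Xd\Gamma\le2$ for some universal $c>0$.

Rotations preserve $\Gamma$. A half-kick translates $w$ at fixed $v$, so the Cameron-Martin formula applies to it without any continuity of $\hat g$. Therefore
$$\int\exp\Big(X(\hat z^l)-\sum_{i<l}\hat\chi(\hat z^i)\Big)d\Gamma=\int e^Xd\Gamma\le2 .$$
Using $t_+^2\le2e^t$ and $|\hat\chi(\hat z^i)|\le CY+CX(\hat z^i)$, we obtain
$$\|X(\hat z^l)\|_{L^2(\Gamma)}\le C+C\sum_{i<l}\|X(\hat z^i)\|_{L^2(\Gamma)} .$$
By induction these norms are at most $C$ for $l\le2I+1$.

Let $W=\log(\hat m/m)$. By (3), $|W|\le C\delta\big(Y+\sum_lX(\hat z^l)\big)$. Hence $\|W\|_{L^2(\Gamma)}\le C\delta$.

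Now write
$$(\hat P-P)F=\int m\,\big(F(\hat v_I)-F(v_I)\big)d\mu_0+\int(\hat m-m)\big(F(\hat v_I)-F(v)\big)d\mu_0 .$$
We have $|F(\hat v_I)-F(v_I)|\le\eta\,\omega F(v_I)$. Also $|\hat m-m|\le2|W|m$ where $|W|\le1$, and $|\hat m-m|\le CW^2$ elsewhere. Reversibility and the Cauchy-Schwarz inequality give
$$\|(\hat P-P)F\|_{L^1(\mu)}\le C\delta\big(\mu(\alpha\,\omega F)+\sqrt{\mathcal E(F)}+\delta\big).\tag{20}$$

*Step 3: summation.* Put $F_k=P^k\mathsf L^2f$, $\mathcal E_k=\mathcal E(F_k)$ and $V_k=\operatorname{Var}_\mu F_k$. By the Lipschitz bounds on $\log m$ and $v_I$, the operator $P$ preserves the class of bounded functions whose local Lipschitz constant grows at most quadratically. So each $F_k$ is Lipschitz on bounded sets. By (18), $\omega f$, $\omega\mathsf Lf$ and $\omega F_0$ have $L^8(\mu)$ norm at most $C$.

We have
$$P^n\mathsf L^2f-\hat P^n\hat{\mathsf L}^2f=\sum_{k<n}\hat P^{n-1-k}(P-\hat P)F_k+\hat P^n\big[(\mathsf L-\hat{\mathsf L})\mathsf Lf+\hat{\mathsf L}(\mathsf L-\hat{\mathsf L})f\big].$$
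Apply (20) to each term and sum (19) over $k$. This gives
$$\mathsf D_n\le C\delta\Big(1+\sum_{k<n}\sqrt{\mathcal E_k}+n\delta\Big).\tag{21}$$
With respect to the spectral measure of $f-\mu f$, the number $\mathcal E_k$ is the integral of $(1-s)s^{2k}((1+s)/2)^4$. So $\mathcal E_k$ decreases and $\sum_k\mathcal E_k\le1$. Treating $s\ge0$ and $s<0$ separately also gives
$$\mathcal E_k\le V_{\lfloor k/2\rfloor}/k+Ck^{-4},\qquad k\ge1.\tag{22}$$
Since $\sum_{k<n}\sqrt{\mathcal E_k}\le\sqrt n$ and $\mathsf D_n\le1$, the first claim follows from (21).

*Step 4: uniformity in time.* Gronwall's inequality gives $\|z^l-z\|\le C_LT(1+\|z\|)$, where $C_L$ depends only on $L$. On $\{\|w\|\le2\}$, which has probability at least $3/4$, we therefore have $k\ge e^{-2L^2}$ and $\Theta\le C_L(1+T\|v\|^2)$. Hence $\alpha(v)\ge c\,e^{-C_LT\|v\|^2}$. Reduce $T_0(L)$ so that Fernique's theorem gives $\mu(\alpha^{-40})\le C$.

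For $s\ge1$,
$$\mu(N^{j+1}1)=\mu(N^j1)-\tfrac14\mu(\alpha N^j1)\le\big(1-\tfrac1{4s}\big)\mu(N^j1)+\tfrac1{4s}\mu(\alpha<1/s).$$
Thus $\mu(N^j1)\le e^{-j/(4s)}+Cs^{-40}$. Taking $s=\sqrt{1+j}$ gives $\mu(N^j1)\le C(1+j)^{-20}$.

For $\psi\ge0$, Hölder's inequality gives $N^j\psi\le(N^j\psi^{5/2})^{2/5}(N^j1)^{3/5}$. With all norms taken under $\mu$, it follows that
$$\|N^j\psi\|_2\le\|\psi\|_{5/2}\,\mu(N^j1)^{1/10}\le C(1+j)^{-2}\|\psi\|_{5/2}.$$
Since $\mathsf e_F\le1$, we also have $\|\sqrt{R\,\mathsf e_F}\|_{5/2}\le\|\sqrt R\|_{15}\|\sqrt{\mathsf e_F}\|_3\le C\mathcal E(F)^{1/3}$.

Inequality (18) holds for every $\eta\le\eta_0$. Iterate it, apply (5) with $|\nabla F_n|\le\omega F_n$, and let $\eta\to0$. For $n\ge4$, using (22),
$$\sqrt{V_n}\le\frac C{n^2}+C\sum_{j<n}\frac{\mathcal E_{n-1-j}^{1/3}}{(1+j)^2}\le\frac Cn+C\mathcal E_{\lfloor n/2\rfloor}^{1/3}\le\frac Cn+C\big(V_{\lfloor n/4\rfloor}/n\big)^{1/3}.$$
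So $V_n^*=\max_{k\le n}(k+1)^2V_k$ satisfies $(V_n^*)^{1/2}\le C+C(V_n^*)^{1/3}$, and is bounded. Hence $V_n\le Cn^{-2}$, and $\mathcal E_n\le Cn^{-3}$ by (22).

Now (21) gives $\mathsf D_n\le C\delta$ for $n\le n_0=\lceil1/\delta\rceil$. At time $n_0$ the law of the full chain is within $C\sqrt{V_{n_0}}\le C\delta$ of $\mu$. The law of the reduced chain is therefore also within $C\delta$ of $\mu$. Neither distance increases afterwards, which proves the second claim. ∎

## E. Proof of Theorem 5.1

Here $\phi_i=\lambda_ix_i$, $g=0$ and $\mu=\mathcal N(0,\mathcal K)$.

*Upper bound.* We have
$$\Delta_r^2\le\sum_{i>r}\lambda_i^2\big(1+2(1+\lambda_i)x_i^2\big),$$
so $\|\Delta_r\|_{L^q(\mu)}\le\sqrt{5q}\,\tau_r$. Also $Z\ge e^{-\operatorname{tr}\mathcal H/2}$ and $\|S\|_{L^q(\mu_0)}\le C(1+\operatorname{tr}\mathcal H)^2q$. Apply Theorem 4.1 with $a=3/2$ and $B=2$.

*Lower bound.* The full proposal is $\mu$-reversible, so it is always accepted. The reduced proposal differs only in the coordinates $i>r$. There $x_i'=a_ix_i+\rho_2\xi_i$, with $\xi_i$ standard normal and $a_i=\rho-\gamma_\perp(1-\rho)\lambda_i$. Its log acceptance ratio is
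$$\mathcal R=\tfrac12\sum_{i>r}c_i\big(x_i^2-(x_i')^2\big),\qquad c_i=1+\lambda_i-\frac{1-a_i^2}{\rho_2^2}=\begin{cases}\lambda_i,&\gamma_\perp=0,\\ \frac h4\lambda_i(1+\lambda_i),&\gamma_\perp=1.\end{cases}$$
In both cases $c_i\ge h\lambda_i/4$. Conditioning on $v$ shows that $\operatorname{Var}\mathcal R\ge h^2\rho_2^4\tau_r^2/32$ in stationarity. Hypercontractivity and the Paley-Zygmund inequality give $\mathbb P(|\mathcal R|\ge\frac12\|\mathcal R\|_2)\ge1/144$. Since $\mathbb Ee^{\mathcal R}=1$, the stationary rejection probability satisfies
$$\bar r=\tfrac12\mathbb E|1-e^{\mathcal R}|\ge\tfrac14\mathbb E(1\wedge|\mathcal R|)\ge c\,(1\wedge\tau_r).$$

Let $F=\sin(\sqrt{1+\lambda_1}\,x_1)$ and $\theta_j=\int F\,Q^jF\,d\mu$. Then $\mu F=0$ and $\theta_0=(1-e^{-2})/2$. On centred functions the spectrum of $Q$ lies in $[0,\rho]$. So $\theta_j$ decreases, and $\theta_0-\theta_1\ge(1-\rho)\theta_0$.

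Under $\pi$ the coordinates $i>r$ are stationary and independent of $x_1$. The accept/reject decisions involve only these coordinates. Hence $\pi P^kF=\theta_k$ and $\pi\hat P^kF=\mathbb E\,\theta_{N_k}$, where $N_k\le k$ counts the accepted moves. It follows that
$$2\mathsf D_0(\pi)\ge\pi\hat{\mathsf L}^2F-\pi\mathsf L^2F\ge\tfrac12\,\bar r\,(1-\rho)\,\theta_0 .$$
This is the lower bound.

Finally, if $\gamma_\perp=0$, then $g=\hat g=0$ and the leapfrog map is a rotation by $T$. By (3), the two Hamiltonian kernels then equal the two Langevin kernels with $\rho=\cos T$. ∎
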